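# A Greedy K-Medians Algorithm for All Symmetric Norms at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many sites are needed to compete with the best $k$ sites under every monotone symmetric norm of the distances simultaneously. Given $n\ge k$ elements, arbitrary non-negative distances and $0<\epsilon\le 1$, a deterministic polynomial-time greedy algorithm finds one set of at most
$$(k+\tfrac12)\ln\frac{2(n+n/\epsilon)}{k}+k$$
sites that is within a factor $1+\epsilon$ of every set of $k$ sites in every such norm. This is essentially the number of sites that Young's 1999 algorithm uses for total distance alone. The best earlier published polynomial-time factor for all norms was $3+\epsilon$. It required a metric and $O(k\log(n)/\epsilon)$ sites.

The algorithm's size is asymptotically optimal, leading constant included, even for metric instances and unlimited running time. As $\epsilon\to0$ with $n\ge k\ln^2(1/\epsilon)$, the worst-case number of sites needed is $(1+o(1))\log_{1+1/k}(n/(k\epsilon))$. We also treat weighted sites, unknown $k$, and bounded monotone submodular utilities.

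## 1 Introduction

A $k$-medians instance has $m$ *sites*, $n\ge2$ *elements*, and a finite distance $\mathrm{dist}(s,e)\ge 0$ from each site to each element. No triangle inequality is assumed. A set $S$ of sites serves element $e$ at distance $\mathrm{dist}(S,e)=\min_{s\in S}\mathrm{dist}(s,e)$. Choosing $k$ sites to minimize the $\ell_1$, $\ell_2$ or $\ell_\infty$ norm of these $n$ distances gives the $k$-medians, $k$-means or $k$-center problem. The three optima can be very different.

**Simultaneous Solutions.** Let $\mathrm{top}_\ell(S)$ be the sum of the $\ell$ largest of the distances $\mathrm{dist}(S,e)$. Throughout, $0<\epsilon\le1$. Call $S$ *$\epsilon$-universal* for budget $k$ if
$$\mathrm{top}_\ell(S)\le(1+\epsilon)\,\mathrm{top}_\ell(O)\qquad\text{for all }\ell=1,\dots,n\text{ and all }O\text{ of size at most }k.$$
Such a set is within $1+\epsilon$ of optimal for every monotone symmetric norm (Lemma 5 in the Appendix). Each norm is compared with its own best $k$ sites.

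**Weighted and Fractional Variants.** In the *weighted* problem, site $s$ has $\mathrm{size}(s)>0$, and the size of a set is the sum over its sites. We write $w=\max_s\mathrm{size}(s)$ and assume $k\ge\min_s \mathrm{size}(s)$. In the *unweighted* problem all sizes are 1 and $k$ is an integer.

A *fractional solution* $x$ of size at most $k$ satisfies
$$0\le x(s,e)\le x(s),\qquad \sum_s x(s,e)=1,\qquad \sum_s \mathrm{size}(s)\,x(s)\le k .$$
Let $N_x(r)$ be the sum of $x(s,e)$ over the pairs with $\mathrm{dist}(s,e)>r$, and define
$$\mathrm{top}_\ell(x)=\int_0^\infty\min\{\ell,N_x(r)\}\,dr .\tag{1}$$
We identify a set of sites with the solution that assigns each element to a nearest site of the set. The two definitions of $\mathrm{top}_\ell$ then agree. Our guarantees for $k$-medians hold against fractional solutions as well as sets.

**Results.** Our main result is a greedy algorithm that finds an $\epsilon$-universal set of $\log_{1+1/k}(n/(k\epsilon))+O(k)$ sites in any unweighted instance with $k\le n$. We also prove a lower bound that matches this up to a factor $1+o(1)$ as $\epsilon\to 0$, uniformly over all $k$ and all $n\ge k\ln^2(1/\epsilon)$. Some restriction on $n$ is necessary, since $n$ sites always suffice. The lower bound uses metric instances with specified candidate sites, and no complexity assumption. Figure 1 compares these bounds with earlier ones.

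| source | distances | factor | size |
|---|---|---|---|
| Kumar and Kleinberg [8] | metric | $9+\epsilon$ | $O(k\log n+k/\epsilon)$ |
| Goel and Meyerson [4] | metric | $6+\epsilon$ | $O(k\log(n)/\epsilon)$ |
| [4], existence only | metric | $1+\epsilon$ | $O(k\log(n)/\epsilon)$ |
| Gupta, Moondra and Singh [6] | metric | $3+\epsilon$ | $O(k\log(n)/\epsilon)$ |
| Guarantee 2, unweighted, $k\le n$ | arbitrary | $1+\epsilon$ | $\log_{1+1/k}\frac{n}{k\epsilon}+O(k)$ |
| Guarantee 2, weighted | arbitrary | $1+\epsilon$ | $(k+w)\ln(2n+2n/\epsilon)+w$ |
| Corollary 1, one ordering for all $k$ | arbitrary | $1+\epsilon$ | $4k\ln(2n+2n/\epsilon)$ |
| Theorem 1, lower bound | metric | $1+\epsilon$ | $(1-o(1))\log_{1+1/k}\frac{n}{k\epsilon}$ |

*Figure 1: Simultaneous approximation of all monotone symmetric norms. Upper bounds are polynomial-time and sites are unweighted unless noted. The lower bound is for $\epsilon\to0$ and $n\ge k\ln^2(1/\epsilon)$.*

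The same algorithm applies to $n$ agents with monotone submodular utilities in $\{0,\dots,B\}$. It selects at most $\lceil(k+\frac12)\ln(nB+1)\rceil$ items that do at least as well as any $k$ items in total welfare, minimum utility, Nash welfare and every sum of the $\ell$ smallest utilities, all at once (Guarantee 3).

**Method.** Young's algorithm [14] rests on an averaging argument. If the current cost exceeds that of some solution of size $k$ by $V$, then some site lowers the cost by $V/k$. With many objectives, each one asks for a different site, so the number of sites appears to multiply by the number of objectives.

We avoid this by ordering the objectives. The top-$\ell$ norms are controlled by the functions $\sum_e(\mathrm{dist}(S,e)-r)^+$, where $z^+=\max\{z,0\}$. A site that gains some amount at radius $r$ gains at least as much at every smaller radius. Suppose that all these functions are within $V$ of their optima. We find the *largest* radius at which some site gains $V/(k+1)$, and add that site. This radius and all smaller ones improve by $V/(k+1)$. At larger radii no site gains that much, so the averaging argument shows that the excess was already below $kV/(k+1)$. One site therefore shrinks the bound $V$ for all the objectives together. The algorithm solves no linear program and is told none of the optimal values.

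**Previous Work.** For total distance, Lin and Vitter [9] obtained the factor $1+\epsilon$ with $(1+1/\epsilon)(1+\ln n)k$ sites. Young [14] reduced the size to $\lceil k\ln(n+n/\epsilon)\rceil$. The dependence on $\epsilon$ later proved unnecessary for this objective. Chrobak, Kenyon, Noga and Young [3] match the optimal total distance with $O(k\log n)$ sites, and Young [15] does so with $(1+2\ln(n/k))k$ sites. Our results show that for all norms together the term $k\ln(1/\epsilon)$ is necessary, and also sufficient.

Simultaneous guarantees for facility location go back to Kumar and Kleinberg [8]. Figure 1 lists the subsequent bounds as they are reported in [6]. Golovin, Gupta, Kumar and Tangwongsan [5] showed that a constant factor can require $\Omega(k\log n)$ sites. One could also run Young's algorithm separately for $O(\log(n)/\epsilon)$ values of $\ell$. That gives the factor $1+\epsilon$ without a metric, but multiplies the size by the number of runs. To our knowledge, even the existence of $\epsilon$-universal sets of size $O(k\log(n/\epsilon))$ is new. For a single given norm in a metric space, see [2, 12]. For submodular utilities, logarithmic size bounds are due to Wolsey [13] for the sum and to Krause, McMahan, Guestrin and Gupta [7] for the minimum.

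Several of our tools are borrowed. Capped distances and the averaging argument come from [14]. Serving the last $O(k)$ elements individually, which turns $\ln n$ into $\ln(n/k)$, comes from [15]. The threshold formula for top-$\ell$ norms is standard [11, 2], as are geometrically decreasing gain thresholds [1]. The new ingredients are the selection rule of Section 2 and the lower-bound construction of Section 4.

## 2 Greedy Algorithm for a Chain of Objectives

This section gives the algorithm in an abstract form that we use twice. For $z\ge1$ and $k>0$, write
$$L_k(z)=\big\lceil\log_{1+1/k}z\big\rceil\le\big\lceil(k+\tfrac12)\ln z\big\rceil .$$
The inequality follows from $\ln(1+u)\ge 2u/(2+u)$ for $u\ge0$.

Let $I$ be a compact set of reals. For each $t\in I$, let $g_t$ be a real cost function on sets of sites, and put
$$\mathrm{gain}_t(s\mid S)=g_t(S)-g_t(S\cup\{s\}).$$
Call the family a *chain* if, for all $s$ and $S$, this gain is a non-negative, non-decreasing and continuous function of $t$.

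Fix a budget $k$ and a number $V_0>0$. Call $D$ a *target* for $g_t$ if $g_t(\emptyset)\le D+V_0$ and
$$g_t(S)-D\;\le\;k\,\max_s\frac{\mathrm{gain}_t(s\mid S)}{\mathrm{size}(s)}\qquad\text{for every }S.\tag{2}$$
In our applications, the cost of any solution of size at most $k$ is a target. The algorithm appears in Figure 2.

> **input:** a chain $(g_t)_{t\in I}$, sizes, $k$, and numbers $V_0>\eta>0$.
> **output:** a set $S$ that comes within $\eta$ of every target.
>
> 1. Set $S:=\emptyset$ and $V:=V_0$.
> 2. While $V>\eta$ do:
> 3. &emsp; Set $\theta:=V/(k+w)$. Say that $(t,s)$ *qualifies* if $\mathrm{gain}_t(s\mid S)\ge\theta\,\mathrm{size}(s)$.
> 4. &emsp; If some pair qualifies, take a qualifying pair $(t^*,s^*)$ with $t^*$ least, add $s^*$ to $S$, and set $V:=V-\theta\,\mathrm{size}(s^*)$.
> 5. &emsp; Otherwise set $V:=V-\theta w$.
> 6. Return $S$.

*Figure 2: The chain algorithm. The least $t^*$ exists by compactness and continuity.*

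**Guarantee 1** *The chain algorithm returns a set $S$ with $g_t(S)\le D+\eta$ for every $t\in I$ and every target $D$ for $g_t$.*

*The size of $S$ is at most $(k+w)\ln(V_0/\eta)+w$, and there are at most $m+L_{k/w}(V_0/\eta)$ iterations. In the unweighted case, both the size and the number of iterations are at most $L_k(V_0/\eta)$.*

**Proof:** We show that the loop preserves the invariant
$$g_t(S)\le D+V\qquad\text{for every $t$ and every target $D$ for $g_t$.}$$
It holds at the start by the definition of a target.

Suppose an iteration changes $(S,V)$ to $(S',V')$. In both branches $V'\ge V-\theta w=k\theta$. Fix $t$ and a target $D$ for $g_t$.

If no pair $(t,s)$ qualifies, then (2) gives $g_t(S)-D<k\theta\le V'$. Gains are non-negative, so $g_t(S')\le g_t(S)\le D+V'$.

If some pair $(t,s)$ qualifies, then line 4 is executed and $t^*\le t$. By the chain property,
$$\mathrm{gain}_t(s^*\mid S)\;\ge\;\mathrm{gain}_{t^*}(s^*\mid S)\;\ge\;\theta\,\mathrm{size}(s^*)\;=\;V-V'.$$
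So again $g_t(S')\le D+V'$. This proves the invariant, and with it the first claim.

Adding a site of size $\sigma$ multiplies $V$ by $1-\sigma/(k+w)\le e^{-\sigma/(k+w)}$. Since $V>\eta$ before the last iteration, the size at that point is less than $(k+w)\ln(V_0/\eta)$. The last iteration adds at most $w$.

Line 4 always adds a new site, because the gain is positive. Line 5 divides $V$ by $1+w/k$. These two facts bound the number of iterations. In the unweighted case every iteration divides $V$ by $1+1/k$ and adds at most one site. $\square$

## 3 All-Norms K-Medians Algorithm

We now apply the chain algorithm to distances. The remaining difficulty is that Guarantee 1 has an additive error, while the distances may span any range. We cap the distances at a guessed scale $R$, and then find a suitable $R$ by binary search.

In this section $x$ always denotes a fractional solution of size at most $k$. Let $\rho$ be the largest distance. We assume $\rho>0$, since otherwise any site is optimal. Define
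$$C_r(x)=\sum_{s,e}x(s,e)\,(\mathrm{dist}(s,e)-r)^+ .$$
By Lemma 4 in the Appendix,
$$\mathrm{top}_\ell(x)=\min_{0\le r\le\rho}\;\big[\ell r+C_r(x)\big].\tag{3}$$
The same formula holds for every non-empty set of sites.

**The trial at scale $R$.** Fix an integer $p$ with $1\le p\le n$, and let $0<R\le\rho$. Put
$$\mathrm{near}(e)=\min_s\mathrm{dist}(s,e),\qquad \mathrm{cap}(e)=\max\{\mathrm{near}(e),R\}+\epsilon R,$$
$$d_e(S)=\min\{\mathrm{cap}(e),\mathrm{dist}(S,e)\},$$
where $\mathrm{dist}(\emptyset,e)=\infty$. Note that $\mathrm{near}(e)\le d_e(S)\le\mathrm{cap}(e)$. For $0\le r\le\rho$, define
$$h_r(S)=\sum_e(d_e(S)-r)^+,\qquad h_r(x)=\sum_{s,e}x(s,e)\,(d_e(\{s\})-r)^+ .$$
Capping only lowers distances, so $h_r(x)\le C_r(x)$. Figure 3 describes the trial.

> **input:** sites, elements, dist, size, $k$, $\epsilon$, $p$, $R$.
> **output:** a set $\hat S$ of sites, or "fail".
>
> 1. Run the chain algorithm on $g_t=h_{-t}$ for $t\in[-\rho,0]$, with $V_0=(1+\epsilon)nR$ and $\eta=p\epsilon R/2$. Let $S$ be the result.
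> 2. Call $e$ *stranded* if $\mathrm{dist}(S,e)>\mathrm{cap}(e)$.
> 3. If at least $p$ elements are stranded, fail.
> 4. Otherwise add to $S$ a nearest site of each stranded element, and return the resulting set $\hat S$.

*Figure 3: The trial at scale $R$.*

**Lemma 1** *The functions in line 1 form a chain, and the set $S$ satisfies $h_r(S)\le h_r(x)+p\epsilon R/2$ for all $r\in[0,\rho]$ and all $x$.*

**Proof:** The decrease $h_r(S)-h_r(S\cup\{s\})$ is the sum, over $e$, of the length of
$$[\,d_e(S\cup\{s\}),\,d_e(S)\,]\cap[r,\infty).$$
This is non-negative and continuous in $r$, and it can only grow as $r$ decreases. So the family is a chain.

By Guarantee 1, it remains to check that $h_r(x)$ is a target for $h_r$. First,
$$h_r(\emptyset)-h_r(x)\le\sum_e\big(\mathrm{cap}(e)-\mathrm{near}(e)\big)\le(1+\epsilon)nR .$$
Second, for any set $A$ of sites,
$$\begin{aligned}
h_r(A)-h_r(x)&=\sum_{s,e}x(s,e)\big[(d_e(A)-r)^+-(d_e(\{s\})-r)^+\big]\\
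&\le\sum_{s,e}x(s,e)\big[(d_e(A)-r)^+-(d_e(A\cup\{s\})-r)^+\big]\\
&\le\sum_s x(s)\big[h_r(A)-h_r(A\cup\{s\})\big].
\end{aligned}$$
The last step uses $x(s,e)\le x(s)$ and the fact that the bracketed terms on the second line are non-negative. Since $\sum_s\mathrm{size}(s)x(s)\le k$, condition (2) follows. $\square$

A failed trial certifies that every solution leaves some demand beyond distance $R$.

**Lemma 2** *If the trial at scale $R$ fails, then $N_x(R)\ge p/2$ for every $x$.*

**Proof:** For $d\in[\mathrm{near}(e),\mathrm{cap}(e)]$, consider the quantity $(d-R)^+-(\mathrm{near}(e)-R)^+$. It lies in $[0,\epsilon R]$. It equals $0$ if $d\le R$, and it equals $\epsilon R$ if $d=\mathrm{cap}(e)$. So, with $Q=\sum_e(\mathrm{near}(e)-R)^+$,
$$h_R(S)\ge Q+p\,\epsilon R\qquad\text{and}\qquad h_R(x)\le Q+N_x(R)\,\epsilon R .$$
Now apply Lemma 1 with $r=R$. $\square$

Such a certificate converts the additive error into a relative one.

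**Lemma 3** *Suppose the trial at scale $R$ returns $\hat S$. If $N_x(r)\ge p/2$ for all $0\le r<R$, then $\mathrm{top}_\ell(\hat S)\le(1+\epsilon)\,\mathrm{top}_\ell(x)$ for $\ell=1,\dots,n$.*

**Proof:** Every element, stranded or not, has $\mathrm{dist}(\hat S,e)\le d_e(S)\le \mathrm{cap}(e)$. By (1) and the hypothesis,
$$\mathrm{top}_\ell(x)\ge R\min\{\ell,p/2\}.\tag{4}$$

*Case 1: $\ell\ge p/2$.* Let $r$ attain the minimum in (3) for $x$. By Lemma 1,
$$\mathrm{top}_\ell(\hat S)\le\ell r+h_r(S)\le\ell r+C_r(x)+p\epsilon R/2=\mathrm{top}_\ell(x)+p\epsilon R/2 .$$
By (4), the last term is at most $\epsilon\,\mathrm{top}_\ell(x)$.

*Case 2: $\ell<p/2$.* Let $y_e=\max\{\mathrm{near}(e),R\}$, and let $Y$ be the sum of the $\ell$ largest $y_e$. Since $\mathrm{cap}(e)=y_e+\epsilon R$, we have $\mathrm{top}_\ell(\hat S)\le Y+\ell\epsilon R$. Also
$$Y=\int_0^\infty\min\big\{\ell,\ |\{e:y_e>r\}|\big\}\,dr .$$
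Compare this with (1). For $r<R$, the integrand of (1) equals $\ell$. For $r\ge R$, an element with $y_e>r$ is farther than $r$ from every site, so $|\{e:y_e>r\}|\le N_x(r)$. Hence $Y\le\mathrm{top}_\ell(x)$. Finally, (4) gives $\ell\epsilon R\le\epsilon\,\mathrm{top}_\ell(x)$. $\square$

**Finding the scale.** Let $0=\rho_0<\rho_1<\dots<\rho_J=\rho$ list zero and the distinct positive distances. Let $\gamma=\min_j(\rho_j-\rho_{j-1})$. Put $R_0=\gamma/3$, and $R_j=\rho_j$ for $j\ge1$. The trial at $R_J$ succeeds by Lemma 2, because $N_x(\rho)=0$.

The *all-norms algorithm* first runs the trial at $R_0$, and returns its output if it succeeds. Otherwise it keeps a failing index below a succeeding index and bisects until they are adjacent. This does not require success to be monotone in $R$. It ends with a $j$ such that $R_{j-1}$ fails and $R_j$ succeeds, and it returns the output of the trial at $R_j$.

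**Guarantee 2** *Given an instance, $k$, $\epsilon\in(0,1]$ and $p\in\{1,\dots,n\}$, the all-norms algorithm returns a set $\hat S$ with*
$$\mathrm{top}_\ell(\hat S)\le(1+\epsilon)\,\mathrm{top}_\ell(x)$$
*for every $\ell=1,\dots,n$ and every fractional solution $x$ of size at most $k$. In particular, $\hat S$ is $\epsilon$-universal.*

*(a) In the unweighted case, $|\hat S|\le L_k\big(2(n+n/\epsilon)/p\big)+p-1$. The algorithm uses $O(kmn\log(n/\epsilon)\log^2(mn))$ arithmetic operations.*

*(b) In the weighted case with $p=1$, the size of $\hat S$ is at most $(k+w)\ln(2n+2n/\epsilon)+w$.*

**Proof:** Suppose the trial at $R_0$ succeeds. Then every element has
$$\mathrm{dist}(\hat S,e)\le\mathrm{cap}(e)\le\mathrm{near}(e)+2R_0<\mathrm{near}(e)+\gamma .$$
So $\mathrm{dist}(\hat S,e)=\mathrm{near}(e)$ for all $e$. Thus $N_{\hat S}\le N_x$ everywhere, and the claim follows from (1).

Otherwise, Lemma 2 gives $N_x(R_{j-1})\ge p/2$. The function $N_x$ is non-increasing, and it is constant on $[\rho_{j-1},\rho_j)$, which contains $R_{j-1}$. So $N_x(r)\ge p/2$ for all $0\le r<R_j$, and Lemma 3 applies.

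The size bounds follow from Guarantee 1, since $V_0/\eta=2(n+n/\epsilon)/p$ and line 4 of the trial adds at most $p-1$ sites.

There are $O(\log(mn))$ trials. In an iteration of the chain algorithm, the gain of a site is a piecewise linear function of $r$ with at most $2n$ breakpoints. Sorting them gives the largest $r$ at which that site qualifies. So an iteration takes $O(mn\log n)$ operations. $\square$

Taking $p=k$ in (a) gives the bounds in the abstract and in Figure 1. We may assume $k\le mw$, as otherwise all the sites fit within the budget. The running time is then polynomial in the weighted case too. When comparing only with sets of sites, we may discard the sites larger than $k$, so that $w\le k$.

**Unknown $k$.** The doubling argument of [3] removes the need to know the budget.

**Corollary 1** *Given an unweighted instance and $\epsilon\in(0,1]$, one can order the sites in polynomial time so that, for every $k\le m$, some prefix of length at most $4k\ln(2n+2n/\epsilon)$ is $\epsilon$-universal for budget $k$.*

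**Proof:** Let $\Lambda=\ln(2n+2n/\epsilon)\ge\ln 8>2$. Run the algorithm with $p=1$ and budgets $2^i-1$, for $i=1,2,\dots$, until the budget is at least $m$. List the outputs in order, dropping repetitions, and append any unused sites.

Run $i$ contributes at most $(2^i-\frac12)\Lambda+1\le2^i\Lambda$ sites. Given $k$, take the least $i$ with $2^i-1\ge k$, so that $2^{i-1}\le k$. The first $i$ runs contribute at most $2^{i+1}\Lambda\le4k\Lambda$ sites. These include the output of run $i$, and extra sites never increase a distance. $\square$

We leave open the best constant in place of 4.

## 4 Matching Lower Bound

This section shows that the size in Guarantee 2(a) is the right one, including the base $1+1/k$ of the logarithm. Call an instance *metric* if its distances extend to a metric on the union of the sites and the elements.

**Theorem 1** *For every $\beta>0$ there is an $\epsilon_0>0$ with the following property. For all $0<\epsilon\le\epsilon_0$, $k\ge1$ and $n\ge k\ln^2(1/\epsilon)$, there is an unweighted metric instance with $n$ elements in which every $\epsilon$-universal set for budget $k$ has at least*
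$$(1-\beta)\log_{1+1/k}\frac{n}{k\epsilon}$$
*sites.*

The instance has levels of $k$ sites each, and the benefit of a site grows slowly with its level. A universal set must always have collected about $k$ times the current benefit. Each further site can then raise its total only by a factor of about $1+1/k$.

**Proof:** For $0<\delta<1/2$, put
$$\lambda=\frac{1+\delta}{1-\delta},\qquad c=\frac{\ln(1+\delta)}{\lambda\,\ln(1/(1-\delta))}.$$
Since $c\to1$ as $\delta\to0$, we can fix $\delta$ with $c\ge1-\beta/2$.

Write $\nu=n/k$ and $Z=\nu/\epsilon$. We take $\epsilon_0\le\delta^5/8$, so that $\nu\ge 1$ and $Z\ge1/\epsilon\ge 8/\delta^5$. Let $M\ge1$ be the largest integer with
$$(1-\delta)^{-(M-1)}\le\delta^5Z/8 .\tag{5}$$
Then $M\le1+(\ln Z)/\delta\le1+(\ln\nu+\sqrt\nu)/\delta$. Since $\nu\ge\ln^2(1/\epsilon_0)$, a small enough $\epsilon_0$ ensures $M\le\nu/2$.

*The instance.* Let $b_1=1$. For $i=1,\dots,M$, define
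$$a_i=\frac{2\epsilon}{\delta^2}(1+\delta)^{i-1},\qquad n_i=\Big\lceil\frac{a_i}{\delta^2b_i}\Big\rceil,\qquad b_{i+1}=b_i-\frac{a_i}{n_i}.$$
Then $(1-\delta^2)b_i\le b_{i+1}<b_i$, and $\sum_{i\le t}a_i\le2a_t/\delta$ for each $t$.

At each level $i\le M$ there are $k$ sites. Each of them *owns* $n_i$ elements, which also have level $i$, and different sites own different elements. Using $b_M\ge(1-\delta^2)^{M-1}$ and (5),
$$\sum_{i\le M}n_i\le M+\frac{2a_M}{\delta^3b_M}\le M+\frac{4\epsilon}{\delta^5}(1-\delta)^{-(M-1)}\le\nu .$$
So at most $n$ elements have been used. Add unowned elements of level $M+1$ to make exactly $n$. For a site $s$ of level $i$ and an element $e$ of level $j$, let
$$\mathrm{dist}(s,e)=\begin{cases}b_{i+1}&\text{if $j>i$ or $s$ owns $e$,}\\ b_j&\text{otherwise.}\end{cases}$$
Two facts follow directly.

1. Every distance from a site of level $i$ is at least $b_{i+1}$.
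2. An element of level $j\le M$ is at distance at least $b_j$ from every site except its owner.

**Claim 1:** *The instance is metric.*

It suffices to check that $\mathrm{dist}(s,e)\le\mathrm{dist}(s,e')+\mathrm{dist}(s',e')+\mathrm{dist}(s',e)$ for all $s,s',e,e'$. By induction on path length, every edge of the complete bipartite graph is then a shortest path.

If $\mathrm{dist}(s,e)$ is given by the first case of the definition, the first term on the right suffices, by fact 1. Otherwise $\mathrm{dist}(s,e)=b_j$. If $s'$ does not own $e$, the last term suffices, by fact 2. If $s'$ owns $e$, the last two terms sum to at least $2b_{j+1}\ge b_j$, by fact 1.

**Claim 2:** *Let $S$ be $\epsilon$-universal. Give each site of level $i$ the value $a_i$, and let $A_t$ be the total value of the sites of $S$ of level at most $t$. Then $A_t\ge(1-\delta)ka_t$ for all $t\le M$.*

Let $\ell=k\sum_{i\le t}n_i$ be the number of elements of level at most $t$, and let $P=k\sum_{i\le t}n_ib_i$. Let $O$ consist of the $k$ sites of level $t$. It serves each level $j<t$ at distance $b_j$, and all other elements at distance $b_{t+1}$. Hence $\mathrm{top}_\ell(O)=P-ka_t$.

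By fact 2, the distances from $S$ to the $\ell$ elements of level at most $t$ sum to at least $P-A_t$. Universality gives $P-A_t\le(1+\epsilon)(P-ka_t)$, and so $A_t\ge ka_t-\epsilon P$.

It remains to bound $\epsilon P$. Since $n_ib_i\le a_i/\delta^2+1$, we have $P\le k(2a_t/\delta^3+t)$. From $\epsilon\le\delta^4/4$ we get $2\epsilon a_t/\delta^3\le\delta a_t/2$. From $(1+\delta)^{t-1}\ge\delta t$ we get $\epsilon t\le\delta a_t/2$. So $\epsilon P\le\delta ka_t$, which proves the claim.

*Counting the sites.* List the sites of $S$ in non-decreasing order of level, with values $z_1,z_2,\dots$. Put $W_0=ka_1$ and $W_q=W_{q-1}+z_q$.

If the $q$th site has level 1, then $z_q\le W_{q-1}/k$. If it has level $t\ge2$, then Claim 2 gives
$$W_{q-1}\ge A_{t-1}\ge(1-\delta)ka_{t-1}=kz_q/\lambda .$$
In both cases $W_q\le(1+\lambda/k)W_{q-1}\le(1+1/k)^\lambda W_{q-1}$. At the end of the list, $W_{|S|}\ge A_M\ge(1-\delta)(1+\delta)^{M-1}W_0$. Therefore
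$$\lambda\,|S|\ln(1+1/k)\ge(M-1)\ln(1+\delta)+\ln(1-\delta).$$
By the maximality of $M$, we have $M\ln(1/(1-\delta))>\ln(\delta^5Z/8)$. It follows that $|S|\ln(1+1/k)\ge c\ln Z-c'$, where $c'$ depends only on $\delta$. Since $Z\ge1/\epsilon_0$, this is at least $(1-\beta)\ln Z$ when $\epsilon_0$ is small enough. $\square$

**Corollary 2** *Consider the size of a smallest $\epsilon$-universal set, in the worst case over unweighted instances with $n$ elements. As $\epsilon\to0$, uniformly over $k\ge1$ and $n\ge k\ln^2(1/\epsilon)$, this size is*
$$(1+o(1))\log_{1+1/k}\frac n{k\epsilon}.$$
*The same holds for metric instances alone, and the upper bound is attained in polynomial time.*

**Proof:** Theorem 1 gives the lower bound. Guarantee 2(a) with $p=k$ exceeds $\log_{1+1/k}(n/(k\epsilon))$ by $O(k)$, and this logarithm is at least $k\ln(1/\epsilon)$. $\square$

Two natural strengthenings of Guarantee 2 are impossible.

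First, $\epsilon$ cannot be removed as it can for total distance [3, 15]. Taking $\epsilon=e^{-\sqrt{n/k}}$ in Theorem 1 shows that, for large $n/k$, exact optimality in all norms can require $\Omega(\sqrt{nk})$ sites.

Second, the logarithmic dependence on $1/\epsilon$ is lost if we ask for $N_S(r)\le(1+\epsilon)N_O(r)$ at every radius. Take $k=1$ and $n=m=\lfloor1/\epsilon\rfloor$. Put site $i$ at distance $i$ from elements $1,\dots,i$, and at distance $n+1$ from the rest. A set $S$ that omits site $i$ has $N_S(i)\ge n-i+1>(1+\epsilon)N_{\{i\}}(i)$. So all $\lfloor 1/\epsilon\rfloor$ sites are needed.

## 5 Submodular Welfare Algorithm

Our second application of the chain algorithm involves no distances. There are $n$ agents and $m$ items. Agent $j$ has a non-decreasing submodular utility $f_j$ on sets of items, with values in $[0,B]$, given by a value oracle. Let $\mathrm{low}_\ell(S)$ be the sum of the $\ell$ smallest of $f_1(S),\dots,f_n(S)$.

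**Guarantee 3** *Given an integer $1\le k\le m$ and $0<\eta<nB$, one can find in polynomial time a set $S$ of at most $L_k(nB/\eta)$ items such that*
$$\mathrm{low}_\ell(S)\ge\mathrm{low}_\ell(O)-\eta$$
*for every $\ell=1,\dots,n$ and every set $O$ of at most $k$ items. If the utilities are integers, then $L_k(nB+1)$ items suffice for $\mathrm{low}_\ell(S)\ge\mathrm{low}_\ell(O)$.*

**Proof:** Treat the items as sites of size 1. For $t\in[0,B]$, let $g_t(S)=\sum_j(t-f_j(S))^+$. Then $\mathrm{gain}_t(s\mid S)$ is the sum, over $j$, of the length of $[f_j(S),f_j(S\cup\{s\})]\cap[0,t]$. So the family is a chain, and $t^*$ can be found by sorting breakpoints as before.

Each function $\min\{f_j,t\}$ is non-decreasing and submodular, and hence so is $-g_t$. Therefore
$$g_t(S)-g_t(O)\le g_t(S)-g_t(S\cup O)\le\sum_{s\in O}\mathrm{gain}_t(s\mid S).$$
Also $0\le g_t\le nB$. So $g_t(O)$ is a target when $V_0=nB$, and Guarantee 1 gives $g_t(S)\le g_t(O)+\eta$ for all $t$ and $O$.

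For any set $A$ we have $\mathrm{low}_\ell(A)\ge\ell t-g_t(A)$, with equality when $t$ is the $\ell$th smallest utility under $A$. Choosing this $t$ for $O$,
$$\mathrm{low}_\ell(S)\ge\ell t-g_t(S)\ge\ell t-g_t(O)-\eta=\mathrm{low}_\ell(O)-\eta .$$
For integer utilities, take $\eta=nB/(nB+1)<1$. $\square$

In the integer case, Lemma 5 gives $\sum_j\phi(f_j(S))\ge\sum_j\phi(f_j(O))$ for every continuous non-decreasing concave $\phi$. Taking $\phi(z)=\ln(z+\delta)$ and letting $\delta\to0$ covers Nash welfare.

As an example, let $f_j(S)$ count the candidates in $S$ approved by voter $j$, truncated at $k$. Then a committee of at most $\lceil(k+\frac12)\ln(nk+1)\rceil$ candidates is at least as good as every committee of $k$ candidates under all of these criteria.

## Appendix

We record the standard facts about top-$\ell$ sums that are used above.

**Lemma 4** *For every fractional solution $x$, of any size, and every $\ell>0$,*
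$$\mathrm{top}_\ell(x)=\min_{0\le r\le\rho}\,[\ell r+C_r(x)].$$

**Proof:** We have $C_r(x)=\int_r^\infty N_x(u)\,du$. Bound the integrand of (1) by $\ell$ on $[0,r)$ and by $N_x$ on $[r,\infty)$. This gives $\mathrm{top}_\ell(x)\le\ell r+C_r(x)$. Equality holds at the least $r\ge0$ with $N_x(r)\le\ell$. That value exists and is at most $\rho$, because $N_x$ is non-increasing and right-continuous, with $N_x(\rho)=0$. $\square$

**Lemma 5 (Majorization [10]; see also [4, 6])** *Let $u,v\in\mathbb R_{\ge0}^n$.*

1. *Suppose that, for every $\ell$, the $\ell$ largest entries of $u$ sum to at most the $\ell$ largest entries of $v$. Then $\|u\|\le\|v\|$ for every monotone symmetric norm.*
2. *Suppose that, for every $\ell$, the $\ell$ smallest entries of $u$ sum to at least the $\ell$ smallest entries of $v$. Then $\sum_j\phi(u_j)\ge\sum_j\phi(v_j)$ for every continuous non-decreasing concave $\phi$.*
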